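# Inference for the LOOP Estimator: Confidence Intervals for Random Forests with Arbitrary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forests make it possible to adjust for covariates in a randomized experiment without choosing the covariates beforehand, and the LOOP estimator of Wu and Gagnon-Bartsch does so without bias. Its usual variance estimate omits a covariance term. That term was shown to be negligible when assignments are independent and the imputations are polynomials of bounded degree with vanishing variance. In this paper, we remove all three restrictions for LOOP with out-of-bag imputation. For bounded outcomes, we give a confidence interval centered at the LOOP estimate that has at least nominal coverage for every sample size and every tree-growing algorithm, under Bernoulli, complete, blocked and paired randomization. It is a Wald interval plus a margin governed by the observed total influence of the data on an imputation. This influence is always $O(\sqrt N)$. Whenever it is $o(\sqrt N)$, the margin is negligible and, if the variance is nondegenerate, the self-normalized estimator is asymptotically normal. The forest need not converge, and the covariance term need not be small. The threshold $\sqrt N$ is sharp.

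## 1 Introduction

The analysis of a randomized trial is usually fixed before any outcomes are seen, when little is known about which covariates matter. Wu and Gagnon-Bartsch [17] address this with the LOOP ("Leave-One-Out Potential outcomes") estimator. Each unit's potential outcomes are imputed from the other units, and the resulting estimate is unbiased under the Neyman–Rubin model for any imputation method. They recommend the out-of-bag predictions of a random forest [2].

Their variance theory is less general than their estimator. The variance is a sum of mean squared errors plus a sum of covariances $\gamma_{ij}$ between unit-level estimates. For imputations that are polynomials of degree $D$ in the assignments, they bound an associated average correlation by $D/(N-1)$. They deduce that the covariances are negligible if the variances of the imputations tend to zero. This does not cover forests, nor does it give a confidence interval. They also leave variance estimation under dependent assignments open.

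Other work obtains normal limits by restricting the learner. Wager et al. [16] study out-of-bag adjustment in a superpopulation under regularity conditions on the fit. Chen, Syrgkanis and Austern [4] treat stable learners, including bagging with small subsamples. Design-based results are available for paired experiments [18], for leave-one-out ridge regression [1], and for cross-fitted learners whose predictions approach nonrandom values [8]. Sequential fitting, as in [9], avoids convergence assumptions but changes the estimator. Park and Wager [12] estimate the variance of an arbitrary estimator conservatively in expectation, which does not by itself give coverage.

The closest limit theorems retain the covariance term. Fava [7] proves one for cross-fitting with i.i.d. data and a nonrandom variance, assuming stability and locality of the learner. Comets and Janžura [5] and Deb [6] prove self-normalized limit theorems for conditionally centered sums. The former require finite neighborhoods, and the latter requires bounded sums of discrete derivatives of every order. Some such condition is needed for normality, as we show. We therefore measure the departure from locality in the data and let the interval respond to it.

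Our contributions are: (1) a variance estimate for any imputation method in Bernoulli, complete, blocked and paired designs; (2) a normal approximation for forests whenever the total influence is of smaller order than its largest possible value; (3) an example showing that this threshold is sharp; and, as the main result, (4) an interval that is valid in finite samples for every forest and agrees to first order with the Wald interval below the threshold.

Section 2 gives a motivating example. Section 3 sets up the estimator, and Section 4 describes forests and their influence. Section 5 treats variance estimation and Section 6 confidence intervals. Section 7 discusses limitations. The longer proofs are in the appendices.

## 2 Motivation

Suppose the units are assigned by fair coins, that every treatment outcome is 1, and that every control outcome is 0. A covariate divides the units into strata of size two. Each tree sees each unit with probability $2/3$. It imputes an outcome by the in-bag mean of the relevant arm in the stratum, or by 0 if there is no such unit.

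Let $s_i=\pm1$ be the assignment of unit $i$, and let $i'$ be the other unit in its stratum. The error of the $i$-th unit-level LOOP estimate is $s_i(2-s_{i'})/3$, so the estimator has variance $2/(3N)$. The variance estimate of [17] that omits the covariances is asymptotic to $5/(9N)$. A nominal 95% interval then has limiting coverage of about 92.6%.

Restoring the covariances repairs this example, but it does not repair every forest. A tree's first split can depend on a chance imbalance in the whole sample, and all imputations then move together with that imbalance. Proposition 2 shows that dependence of this kind can cause undercoverage even after the covariances are restored. A guarantee for arbitrary trees must handle both problems.

## 3 The LOOP Estimator

### 3.1 Model and Notation

There are $N$ units with fixed covariates and fixed potential outcomes $t_i,c_i$. We observe the assignment $T_i\in\{0,1\}$ and the outcome $Y_i=T_it_i+(1-T_i)c_i$. Let $\tau_i=t_i-c_i$. The target is $\bar\tau=N^{-1}\sum_i\tau_i$.

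The units are divided into blocks that are randomized independently. A block of size one is assigned by a possibly biased coin. In a larger block, a uniformly chosen subset of fixed size is treated. Write $p_i=P(T_i=1)$, $q_i=1-p_i$, and
$$m_i=q_it_i+p_ic_i,\qquad U_i=\frac{T_i-p_i}{p_iq_i}.$$
Then $Y_i=m_i+(T_i-q_i)\tau_i$ and $U_iY_i=\tau_i+U_im_i$.

**Assumption 1.** For all $i$, $t_i,c_i\in[0,1]$ and $\eta\le p_i\le1-\eta$, where $\eta>0$ is fixed.

This assumption is in force throughout. The letter $C$ denotes positive constants that depend only on $\eta$, the subsampling rate $\beta$ of Section 4, and the level $\alpha$.

For a set $R$ of units, let $\hat m_i^{\setminus R}\in[0,1]$ be the imputation of $m_i$ made without the assignments and outcomes of $R\cup\{i\}$. Write $\hat m_i=\hat m_i^{\setminus\emptyset}$. The LOOP estimator is
$$\hat\tau=\frac1N\sum_i\hat\tau_i,\qquad \hat\tau_i=U_i(Y_i-\tilde m_i).$$
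In a block of size one, $\tilde m_i=\hat m_i$. In a larger block, $\tilde m_i$ is the average of $\hat m_i^{\setminus\{j\}}$ over the units $j$ in the same block and the opposite arm. This is the random drop procedure of [17], averaged over the drops.

### 3.2 Leaving Out Cells

A *cell* is either a block of size one, with weight $w_e=1$, or a pair of units in a block of size $n\ge2$, with weight $w_e=1/n$. The letters $e,g,h$ denote cells. The cells containing any given unit have total weight at most 1. Hence $\sum_ew_e\le N$, and the cells meeting a given cell have total weight at most 2.

A *family* $X$ consists of random variables $X^{\setminus R}$, one for each set $R$, where $X^{\setminus R}$ is a function of $(T_k)_{k\notin R}$. We also write $X$ for $X^{\setminus\emptyset}$. Functions of families are formed separately for each $R$. Define the commuting operators
$$(\nabla_gX)^{\setminus R}=X^{\setminus R}-X^{\setminus(R\cup g)}.$$

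For a vector $y$, put $[y]_{\{i\}}=U_iy_i$ and $[y]_{\{i,j\}}=(T_i-T_j)(y_i-y_j)/(p_iq_i)$. Define
$$\zeta_e^{\setminus R}=\big[m-\hat m^{\setminus(R\cup e)}\big]_e\quad\text{if }R\cap e=\emptyset,$$
and $\zeta_e^{\setminus R}=0$ otherwise. These variables are bounded by $C$. In a block of size $n\ge2$,
$$U_i(m_i-\tilde m_i)=\sum_{j\text{ in the block}}\frac{T_i-T_j}{np_iq_i}\big(m_i-\hat m_i^{\setminus\{j\}}\big).$$
Consequently, in every design,
$$N(\hat\tau-\bar\tau)=F,\qquad\text{where } F=\sum_ew_e\zeta_e. \tag{1}$$
Pairwise representations of unbiased estimators also appear in [1, 14].

We call families $(\xi_e)$ *centered* if $\mathbb E[\xi_e^{\setminus R}X]=0$ for every $e$, every $R$ and every function $X$ of $(T_k)_{k\notin e}$. The families $(\zeta_e)$ are centered. For a single unit this follows from independence and $\mathbb EU_i=0$. For a pair, exchanging the two assignments preserves the design and changes the sign of $\zeta_e^{\setminus R}$. In particular, $\hat\tau$ is unbiased.

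## 4 Imputing the Potential Outcomes with a Forest

### 4.1 Out-of-Bag Imputation

A *tree* is any algorithm that returns predictions $\mu_i(S)\in[0,1]$ from the covariates and from the assignments and outcomes of a subsample $S$. No tree structure is required, and any internal randomness is averaged out.

A *forest* averages the tree over subsamples that contain each unit independently with a fixed probability $\beta\in(0,1)$. We write such a subsample as $S\cap S'$, where $S$ and $S'$ are independent subsamples with rate $\sqrt\beta$. Let $\mathbb E_S$ and $\mathbb E_{S'}$ denote averages with the data held fixed. The out-of-bag imputations are
$$\hat m_i^{\setminus R}=\mathbb E_S\,\bar\mu_i\big(S\setminus(R\cup\{i\})\big),\qquad \bar\mu_i(S)=\mathbb E_{S'}\,\mu_i(S\cap S'). \tag{2}$$
Thus $\hat m_i^{\setminus R}$ averages the trees whose subsample avoids $R\cup\{i\}$, and $\bar\mu(S)$ is the sub-forest grown inside $S$.

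Breiman's bootstrap fits this description up to an exponentially small error. Take $\beta=3/4$. To predict for unit $i$, let the tree generate the nonzero multiplicities of $N$ draws from $N-1$ objects, or from $N-2$ if $i$ lies in a larger block. It attaches them to distinct random members of its subsample, and predicts $1/2$ if the subsample is too small. That failure has probability at most $C\exp(-N/C)$. By symmetry, $\hat\tau$ then differs from its bootstrap out-of-bag version by at most $C\exp(-N/C)$.

### 4.2 The Influence Index

Define
$$d_{eg}(S)=\sum_{i\in e}\big|\bar\mu_i(S\setminus e)-\bar\mu_i(S\setminus(e\cup g))\big|,\qquad \Lambda(S)=\frac1{\sqrt N}+\frac1{N^{3/2}}\sum_{e,g}w_ew_gd_{eg}(S).$$
The *influence index* is $\hat\lambda=\mathbb E_S\Lambda(S)$. It is computed from the observed data. We make it a family by setting $\hat\lambda^{\setminus R}=\mathbb E_S\Lambda(S\setminus R)$.

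In a Bernoulli design, $\sqrt N\hat\lambda-1$ is the average *total influence*: we delete the other units one at a time and add up the absolute changes in a sub-forest's prediction. Appendix A shows that $\hat\lambda\le C$ for every tree. The condition $\mathbb E\hat\lambda\to0$ therefore asks only for some improvement on a bound that always holds.

**Proposition 1.**

(a) Suppose that, given its random seed, the tree predicts for unit $i$ using only the in-bag members of a set $\mathcal N_i$ determined by the seed and the covariates. If $\mathbb E|\mathcal N_i|\le n_0$ for all $i$, with $n_0\ge1$, then $\hat\lambda\le C\sqrt{n_0/N}$.

(b) In a Bernoulli design, suppose $\hat m_i=q_i\hat t_i+p_i\hat c_i$, where the trees for $\hat t_i$ use only the treated in-bag units and those for $\hat c_i$ only the control ones. If $N^{-1}\sum_i[\mathrm{Var}(\hat t_i)+\mathrm{Var}(\hat c_i)]\to0$, then $\mathbb E\hat\lambda\to0$.

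Part (a) covers trees that begin with $k$ levels of median splits on randomly chosen covariates and then grow adaptively within each node, with $k\to\infty$ arbitrarily slowly. It also covers trees that use $o(N)$ randomly chosen units. Part (b) shows that, for forests fitted by arm, our condition is implied by the vanishing-variance condition of [17].

## 5 Variance Estimation

### 5.1 Variance of $\hat\tau$

The following identity extends the covariance calculation of [17] to pooled fits and block designs.

**Lemma 1.** If $(\xi_e)$ is centered, then
$$\mathbb E\Big(\sum_ew_e\xi_e\Big)^2=\sum_{e,g}w_ew_g\,\mathbb E[\nabla_g\xi_e\,\nabla_e\xi_g]\le\sum_{e,g}w_ew_g\,\mathbb E(\nabla_g\xi_e)^2.$$

*Proof.* By centering, each of $\xi_e^{\setminus g}\xi_g$, $\xi_e\xi_g^{\setminus e}$ and $\xi_e^{\setminus g}\xi_g^{\setminus e}$ has mean zero. This gives the equality. The inequality is $2ab\le a^2+b^2$. ∎

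It follows that $N^2\mathrm{Var}(\hat\tau)=\mathbb EV$, where
$$V=\sum_{e,g}w_ew_g\nabla_g\zeta_e\nabla_e\zeta_g=\sum_{e\cap g\ne\emptyset}w_ew_g\zeta_e\zeta_g+\hat\Gamma .$$
Here $\hat\Gamma$ is the part of the first sum over disjoint cells. It is observable, because $m$ cancels from the differences.

### 5.2 Estimating the Variance

For a number $a$, let $Y_i(a)=Y_i-a(T_i-q_i)$ and $\hat\zeta_e(a)=[Y(a)-\hat m^{\setminus e}]_e$. Define
$$\hat V(a)=\sum_{e\cap g\ne\emptyset}w_ew_g\hat\zeta_e(a)\hat\zeta_g(a)+\hat\Gamma,\qquad \hat V=\hat V(\hat\tau).$$
We estimate $\mathrm{Var}(\hat\tau)$ by $\hat V/N^2$. In a Bernoulli design,
$$\hat V=\sum_i(\hat\tau_i-\hat\tau)^2+\sum_{i\ne j}U_iU_j\big(\hat m_i-\hat m_i^{\setminus\{j\}}\big)\big(\hat m_j-\hat m_j^{\setminus\{i\}}\big).$$
When the arms are fitted separately, the second sum is the covariance estimate in the appendix of [17].

**Theorem 1.** There is a random variable $\Delta(a)$, not depending on the imputation method, with $0\le\Delta(a)\le C\sum_i(\tau_i-a)^2$ and the following properties.

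(a) For every imputation method and every fixed $a$, $\;\mathbb E\hat V(a)=N^2\mathrm{Var}(\hat\tau)+\mathbb E\Delta(a)$.

(b) For every forest, $|V|+|\hat V|\le CN$ and $\mathbb E\big(\hat V-V-\Delta(\bar\tau)\big)^2\le CN$.

In a Bernoulli design $\Delta(\bar\tau)=\sum_i(\tau_i-\bar\tau)^2$, the familiar excess in Neyman's variance estimate. The imputation adds nothing to it.

## 6 Confidence Intervals

From now on the imputations come from a forest. Let $Z$ be standard normal, fix $\alpha\in(0,1)$, and let $z$ satisfy $P(|Z|>z)=\alpha$.

### 6.1 The Wald Interval

Put $W=N(\hat\tau-\bar\tau)/\sqrt V$, with $W=0$ if $V\le0$.

**Theorem 2.** Let $\kappa>0$, and let $\psi$ and its first two derivatives be bounded by 1. Then
$$|\mathbb E\psi(W)-\mathbb E\psi(Z)|\le C_\kappa(\mathbb E\hat\lambda)^{1/2}+2P(V<\kappa N),$$
where $C_\kappa$ depends only on $\kappa,\eta,\beta$.

Suppose $\mathbb E\hat\lambda\to0$ and $P(V\ge\kappa N)\to1$. Theorems 1 and 2 show that the Wald interval $\hat\tau\pm z\hat V_+^{1/2}/N$, with $\hat V_+=\max(\hat V,0)$, has asymptotic coverage at least $1-\alpha$. We do not need $V/N$ to concentrate. The condition on $\hat\lambda$ cannot be replaced by any fixed positive bound.

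**Proposition 2.** For every $\alpha$, $\beta$ and $\lambda_0>0$, there is a sequence of Bernoulli experiments and forests with all $\tau_i=0$, $V\ge N/2$ and $\hat\lambda\le\lambda_0$, along which the Wald interval has limiting coverage strictly below $1-\alpha$.

### 6.2 An Interval That Is Valid for Every Forest

**Theorem 3.** There is a constant $A=A(\alpha,\eta,\beta)$ such that the interval
$$\hat\tau\ \pm\ \left(\frac{z\,\hat V_+^{1/2}}{N}+\frac{A}{\sqrt N\,[\log(8+1/\hat\lambda)]^{1/4}}\right) \tag{3}$$
contains $\bar\tau$ with probability at least $1-\alpha$. This holds for every $N$, every design and set of potential outcomes in Section 3.1, and every tree algorithm. Moreover:

(a) The length of the interval is at most $C/\sqrt N$.

(b) If $\mathbb E\hat\lambda\to0$, the second term in (3) is $o_P(N^{-1/2})$.

(c) If in addition $P(V\ge\kappa N)\to1$ for some $\kappa>0$, and $N^{-1}\sum_i(\tau_i-\bar\tau)^2\to0$, the coverage tends to exactly $1-\alpha$.

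Theorem 2 alone does not give this result. The index $\hat\lambda$ is random, and it could be small on just those assignments where the Wald interval misses. The proof uses the fact that $\hat\lambda$ is itself an average over subsamples of a bounded positive quantity. This forces $\log\log(1/\hat\lambda)$ to vary slowly when $\hat\lambda$ is small, so the normal approximation can be applied separately at each scale of $\hat\lambda$. At each scale, the margin pays for the approximation error.

## 7 Discussion

Randomization makes the LOOP estimator unbiased however its trees are grown. With bounded outcomes, it also justifies a confidence interval around the same estimate, at no first-order cost when the total influence is $o(\sqrt N)$.

There are several limitations. We work with infinitely many trees, so in practice $\hat V$ and $\hat\lambda$ require Monte Carlo averages, and in block designs these involve trees that omit four units. We have not optimized the constant $A$ or the logarithmic form of the margin, and the value of $A$ from our proof is too large for routine use. Replacing $A$ by any sequence tending to infinity gives validity for all large $N$, uniformly over trees. Finally, we do not determine when $\hat\lambda\to0$ for unrestricted CART forests. The coverage guarantee does not depend on the answer.

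## Appendix A: Sensitivity of a Forest

In this appendix, $\|\cdot\|_r$ is the $L^r$ norm over $S$ with the data fixed. The case $r=2$ of the next lemma is a version of the stability of bagging proved by Soloff, Barber and Willett [13]. Its use with large $r$ follows Talagrand's level-one inequality [15].

**Lemma 2.** For any function $X$ of $S$ and any $r\ge2$,
$$\Big(\sum_gw_g\big(\mathbb E_S[X(S)-X(S\setminus g)]\big)^2\Big)^{1/2}\le C\sqrt r\,\|X\|_{r/(r-1)}.$$

*Proof.* The set $S\setminus g$ has the law of $S$ given $S\cap g=\emptyset$. The inner average is therefore $\mathbb E_S[XI_g]$, where
$$I_g=1-(1-\sqrt\beta)^{-|g|}\,1\{S\cap g=\emptyset\}$$
has mean zero. By duality, it suffices to bound $\mathbb E_S[XH]$ for $H=\sum_gw_ga_gI_g$ with $\sum_gw_ga_g^2=1$.

Changing whether $j\in S$ changes $H$ by at most $C(\sum_{g\ni j}w_ga_g^2)^{1/2}$. The squares of these bounds sum to at most $C$. The bounded differences inequality [10] gives $P(|H|>y)\le2\exp(-y^2/C)$, so $\|H\|_r\le C\sqrt r$. Hölder's inequality completes the proof. ∎

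Define
$$\ell=\sqrt{\log(8+1/\hat\lambda)},\qquad v_e=\sum_gw_g\zeta_g^{\setminus e}\nabla_g\zeta_e,\qquad G^2=\frac1N\sum_hw_h(\nabla_hF)^2.$$

**Lemma 3.** For every assignment, $N^{-1/2}\le\Lambda(S)\le C$. For every cell $e$,
$$\sum_gw_g(\nabla_g\zeta_e)^2\le C,\qquad\sum_{g,h}w_gw_h(\nabla_g\nabla_h\zeta_e)^2\le C. \tag{4}$$
In addition,
$$\max_e|v_e|\le C\sqrt N,\qquad\sum_ew_ev_e^2\le CN^2\hat\lambda,\qquad\sum_hw_h|\nabla_hV|\le CN^{3/2}\hat\lambda^{1/2}, \tag{5}$$
$$\sum_gw_g(\nabla_g\hat\lambda)^2\le C\ell^2\hat\lambda^2. \tag{6}$$
Inequality (6) also holds with any set $R$ left out on both sides, and $\hat\lambda^{\setminus R}\le C\hat\lambda$ when $|R|\le4$.

*Proof.* Apply Lemma 2 with $r=2$ to the average over $S'$ in (2). This gives
$$\sum_gw_gd_{eg}(S)^2\le C\quad\text{for all }e\text{ and }S. \tag{7}$$
By Cauchy–Schwarz, $\Lambda\le C$. The quantities $L_e=1+\sum_gw_g\|d_{eg}\|_1$ satisfy
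$$L_e\le C\sqrt N,\qquad\sum_ew_eL_e\le N^{3/2}\hat\lambda.$$

If $g\cap e=\emptyset$, then $|\nabla_g\zeta_e|\le C\|d_{eg}\|_1$. Otherwise $\nabla_g\zeta_e=\zeta_e$, and such cells have total weight at most 2. This proves the first bound in (4). It also gives $|v_e|\le CL_e$, and hence the first two bounds in (5).

Next let $Q_{eh}^2=\sum_gw_g(\nabla_g\nabla_h\zeta_e)^2$. If $h$ meets $e$, then $Q_{eh}\le C$ by the first bound in (4). Otherwise $\nabla_h\zeta_e=\mathbb E_SX(S)$, where
$$X(S)=\big[\bar\mu(S\setminus(e\cup h))-\bar\mu(S\setminus e)\big]_e,\qquad|X|\le Cd_{eh}.$$
In this case $\nabla_g\nabla_h\zeta_e$ equals $\mathbb E_S[X(S)-X(S\setminus g)]$ if $g\cap e=\emptyset$, and equals $\mathbb E_SX$ if not. Lemma 2 with $r=4$ and Hölder's inequality give
$$Q_{eh}\le C\|d_{eh}\|_{4/3}\le C\|d_{eh}\|_1^{1/2}\|d_{eh}\|_2^{1/2}.$$
Using (7) and Cauchy–Schwarz, we obtain
$$\sum_hw_hQ_{eh}^2\le C,\qquad\sum_hw_hQ_{eh}\le CN^{1/4}L_e^{1/2}.$$
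The first of these completes (4).

Put $P_e^2=\sum_gw_g(\nabla_e\zeta_g)^2$, so that $\sum_ew_eP_e^2\le CN$ by (4). Apply the product rule $\nabla(XX')=X\nabla X'+X'\nabla X-\nabla X\nabla X'$ to each term of $V$. Cauchy–Schwarz then gives
$$\sum_hw_h|\nabla_hV|\le2\sum_ew_eP_e\sum_hw_hQ_{eh}+\sum_{e,h}w_ew_hQ_{eh}^2\le CN^{3/4}\Big(\sum_ew_eL_e\Big)^{1/2}+CN.$$
Since $\hat\lambda\ge N^{-1/2}$, this completes (5).

For (6), apply Lemma 2 to $\Lambda$ with $r=\ell^2\ge2$, noting that
$$\|\Lambda\|_{r/(r-1)}\le C^{1/r}\hat\lambda^{1-1/r}\le C\hat\lambda.$$
The same argument applies to $\Lambda(S\setminus R)$. Finally, $\hat\lambda^{\setminus R}$ is the conditional mean of $\Lambda\ge0$ given $S\cap R=\emptyset$, so it is at most $(1-\sqrt\beta)^{-|R|}\hat\lambda$. ∎

Because $\hat\lambda\le C$, we have $\hat\lambda\le C\exp(-\ell^2)$. Thus a fixed positive power of $\hat\lambda$ times a fixed power of $\ell$ is bounded. We use this repeatedly.

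**Lemma 4.** $\mathbb EG^2\le C$ and $\mathbb E[\hat\lambda^{1/4}G^2]\le C\,\mathbb E\hat\lambda^{1/8}$.

*Proof.* For fixed $h$, the families $(\nabla_h\zeta_e)_e$ are centered. Lemma 1 and (4) give the first claim.

For the second, let $\rho=\hat\lambda^{1/8}$. Lemma 3 and the inequality $|1-y^{1/8}|\le|1-y|$ show that, for $|R|\le4$,
$$(\rho^{\setminus R})^2\le C\rho,\qquad\sum_gw_g(\nabla_g\rho^{\setminus R})^2\le C(\ell^{\setminus R}\rho^{\setminus R})^2\le C\rho. \tag{8}$$
Write
$$\rho\nabla_hF=\sum_ew_e\rho^{\setminus e}\nabla_h\zeta_e+\sum_ew_e\nabla_e\rho\,\nabla_h\zeta_e.$$
We square each of the two sums and add over $h$ with weights $w_h$. The second sum contributes at most $CN\rho$, by Cauchy–Schwarz, (4) and (8). The terms of the first sum are centered, and
$$\nabla_g(\rho^{\setminus e}\nabla_h\zeta_e)=\rho^{\setminus(e\cup g)}\nabla_g\nabla_h\zeta_e+(\nabla_g\rho^{\setminus e})\nabla_h\zeta_e.$$
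By Lemma 1, (4) and (8), its expected contribution is at most $CN\,\mathbb E\rho$. ∎

## Appendix B: Proof of Theorem 1

Let $\sigma_i=\tau_i-a$ and $b_e=\hat\zeta_e(a)-\zeta_e$. For a single unit, $b_e=\sigma_i$. For a pair with $i$ treated and $j$ in control, $b_e=\sigma_i/q+\sigma_j/p$, where $p=1-q$ is the block's treatment probability. For a pair in the same arm, $b_e=\zeta_e=0$. We have
$$\hat V(a)-V=2\sum_ew_e\zeta_e\bar b_e+\Delta(a), \tag{9}$$
where
$$\bar b_e=\sum_{g:\,g\cap e\ne\emptyset}w_gb_g,\qquad\Delta(a)=\sum_{e\cap g\ne\emptyset}w_ew_gb_eb_g.$$

*The term $\Delta$.* It does not involve the imputations, and $\Delta(a)\le2\sum_ew_eb_e^2\le C\sum_i\sigma_i^2$. A block of size one contributes $\sigma_i^2$.

In a block with $n_1$ treated and $n_0$ control units, $n=n_1+n_0$, arrange the $b_e$ for opposite-arm pairs in an $n_1\times n_0$ table. The table is additive, with entries $u+u_i+u'_j$, where $\sum_iu_i=\sum_ju'_j=0$. The block's contribution is $n^{-2}$ times the sum of the squared row totals and squared column totals, less the sum of the squared entries. This equals
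$$n^{-2}\Big[n_1n_0(n-1)u^2+n_0(n_0-1)\sum_iu_i^2+n_1(n_1-1)\sum_j(u'_j)^2\Big]\ge0.$$

*The cross term.* For a single unit, $\bar b_e=\sigma_i$. For a pair $e=\{i,j\}$ in opposite arms, adding the row and column through $e$ gives
$$\bar b_e=\sigma_i+\sigma_j+\frac1n\sum_k\sigma_k\Big(\frac{T_k}q+\frac{1-T_k}p\Big),$$
where $k$ runs over the block outside $e$. Since $\zeta_e=0$ when $T_i=T_j$, we may use this formula in (9) for all assignments. Define $\bar b_e^{\setminus R}$ by omitting the terms with $k\in R$. It does not involve the assignments in $e$, so $(\zeta_e\bar b_e)$ is centered. Taking expectations in (9) proves (a).

*Forests.* By (4), $|V|+|\hat\Gamma|\le CN$, so $\mathrm{Var}(\hat\tau)\le C/N$. As $|\hat\tau|\le C$, we also have $|\hat V|\le CN$.

At $a=\bar\tau$, we have $|\bar b_e^{\setminus R}|\le C$ and $\sum_gw_g(\nabla_g\bar b_e)^2\le C$. Lemma 1 and (4) bound the second moment of the cross term by $CN$. Finally, $\hat\zeta_e(a)$ is affine in $a$ with bounded coefficients, so $|\hat V(\hat\tau)-\hat V(\bar\tau)|\le CN|\hat\tau-\bar\tau|$. This difference also has second moment at most $CN$, which proves (b). ∎

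## Appendix C: Proof of Theorem 2

We use Stein's method with a random variance, as in [5]. Repeated integration by parts is used for the analogous Gaussian problem in [11]. Let $x=F/\sqrt N$ and $\theta=V/N$.

Say that $\phi(x,\theta)$ has *bounds* $(K_0,K)$ if $|\phi|\le K_0$, its partial derivative satisfies $|\phi_x|\le K$, and both $\phi$ and $\phi_x$ are $K$-Lipschitz in each variable.

**Lemma 5.** Let $\phi$ have bounds $(K_0,K)$. Let $\chi$ be a family with values in $[0,1]$ and $|\nabla_g\chi|\le y_g+y'_g$, where $y_g,y'_g\ge0$. Then
$$\begin{aligned}\big|\mathbb E[\chi(x\phi-\theta\phi_x)]\big|\le C\,\mathbb E\Big[&K\chi\Big(\hat\lambda^{1/2}(1+G)+\frac{G^2}{\sqrt N}\Big)\\&+(K_0+K\hat\lambda^{1/2})\Big(\sum_gw_gy_g^2\Big)^{1/2}+\frac{K_0+K}{\sqrt N}\sum_gw_gy'_g\Big].\end{aligned}$$

*Proof.* Put $\Phi=\chi\phi(x,\theta)$ and $\Psi=\chi\phi_x(x,\theta)$. By centering,
$$\mathbb E[x\Phi]=N^{-1/2}\sum_gw_g\mathbb E[\zeta_g\nabla_g\Phi].$$
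Substituting $\zeta_g=\nabla_e\zeta_g+\zeta_g^{\setminus e}$ gives
$$\sum_gw_g\zeta_g\nabla_gF=\sum_{e,g}w_ew_g\zeta_g\nabla_g\zeta_e=V+\sum_ew_ev_e.$$
The product $\zeta_g^{\setminus e}\Psi^{\setminus e}$ does not involve the assignments in $e$, so $\mathbb E[v_e\Psi^{\setminus e}]=0$. Combining these facts,
$$\mathbb E[x\Phi-\theta\Psi]=\frac1{\sqrt N}\sum_gw_g\mathbb E\big[\zeta_g(\nabla_g\Phi-\Psi\nabla_gx)\big]+\frac1N\sum_ew_e\mathbb E[v_e\nabla_e\Psi].$$

Now $\nabla_g\Phi=\chi\nabla_g\phi+\phi^{\setminus g}\nabla_g\chi$, and similarly for $\Psi$. Hence
$$|\nabla_g\Phi-\Psi\nabla_gx|\le K\chi\big((\nabla_gx)^2+|\nabla_g\theta|\big)+K_0(y_g+y'_g),$$
$$|\nabla_e\Psi|\le K\chi\big(|\nabla_ex|+|\nabla_e\theta|\big)+K(y_e+y'_e).$$
We have $\sum_gw_g(\nabla_gx)^2=G^2$, and (5) gives $N^{-1/2}\sum_gw_g|\nabla_g\theta|\le C\hat\lambda^{1/2}$. For the terms containing $|\nabla_ex|$ or $y$, use Cauchy–Schwarz with $\sum_gw_g\zeta_g^2\le CN$ and $\sum_ew_ev_e^2\le CN^2\hat\lambda$. For the remaining terms, use $|\zeta_g|\le C$ and $|v_e|\le C\sqrt N$. ∎

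Suppose $|\psi|\le1$ and $|\psi'|,|\psi''|\le M$, with $M\ge1$. Let $f$ be the bounded solution of
$$uf(u)-f'(u)=\psi(u)-\mathbb E\psi(Z).$$
By [3, Lemma 2.4], $\sup|f|$ and $\sup|f'|$ are at most $2\sup|\psi-\mathbb E\psi(Z)|$, and $\sup|f''|\le2\sup|\psi'|$.

Differentiation gives $uf'-f''=\psi'-f$. Thus $f'$ is the bounded solution for the test function $\psi'-f$, and $|f'''|\le CM$. Differentiating again gives $uf''=f'''+\psi''-2f'$. Therefore $|uf'|,|uf''|\le CM$.

Given $\theta_0>0$, let $\omega(\theta)$ be 0 below $\theta_0$, 1 above $2\theta_0$, and linear in between. Set
$$\phi^1(x,\theta)=\omega(\theta)\,\theta^{-1/2}f(x/\sqrt\theta),$$
taken to be 0 for $\theta\le\theta_0$. Then
$$x\phi^1-\theta\phi^1_x=\omega(\theta)\big[\psi(x/\sqrt\theta)-\mathbb E\psi(Z)\big]. \tag{10}$$
The estimates on $f$ show that $\phi^1$ has bounds
$$K_0=C\theta_0^{-1/2},\qquad K=CM(\theta_0^{-1}+\theta_0^{-2}). \tag{11}$$

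To prove Theorem 2, take $M=1$, $\theta_0=\kappa/2$ and $\chi=1$. Lemma 5, the bound $\mathbb EG^2\le C$ and Cauchy–Schwarz show that the mean of (10) is at most $C_\kappa(\mathbb E\hat\lambda)^{1/2}$ in absolute value. Removing the factor $\omega(\theta)$ costs at most $2P(V<\kappa N)$. ∎

## Appendix D: Proof of Theorem 3

By Theorem 1, $\theta\le\Theta$ for a constant $\Theta\ge1$. We first construct a test function that records the coverage gained from a margin $\delta$.

**Lemma 6.** For each $\delta>0$ there is a function $\phi$ with bounds $K_0=C/\delta$ and $K=C(\delta^{-2}+\delta^{-6})$ such that, for all $x$ and all $\theta\le\Theta$,
$$1\{|x|>z\theta_+^{1/2}+\delta\}\le\alpha-\frac{\min(\delta,1)}C+x\phi-\theta\phi_x. \tag{12}$$

*Proof.* Let $\theta_0=\alpha\delta^2/8$ and $\phi^0=(2/\delta)\tanh(x/\delta)$. Then $x\phi^0\ge1\{|x|>\delta\}$. For $\theta\le2\theta_0$, including negative $\theta$, we have $\theta\phi^0_x\le\alpha/2$. So $\phi^0$ satisfies (12) in this range.

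Let $\epsilon=\min(1,\delta/\sqrt\Theta)$. Choose a smooth $\psi$ with values in $[0,1]$ that is 0 on $|u|\le z+\epsilon/2$ and 1 on $|u|\ge z+\epsilon$, with $M=C\epsilon^{-2}$. Then $\mathbb E\psi(Z)\le\alpha-\epsilon/C$. For $0<\theta\le\Theta$, the indicator in (12) is at most $\psi(x/\sqrt\theta)$.

Take $\phi=\phi^1+(1-\omega(\theta))\phi^0$. By (10), inequality (12) is a convex combination of the two inequalities just proved. The bounds follow from (11) and direct differentiation of $(1-\omega)\phi^0$. ∎

*Step 1: separating the scales.* We have $\sqrt2\le\ell\le\ell_N$, where $\ell_N=[\log(8+\sqrt N)]^{1/2}$. For integers $0\le k\le1+\log_2\ell_N$, define the families
$$\chi_k=\max(0,\,1-|\log_2\ell-k|).$$
They sum to 1, and $\ell/2<2^k<2\ell$ whenever $\chi_k>0$.

Put $r_g=\nabla_g\hat\lambda/\hat\lambda$. By (6), $\sum_gw_gr_g^2\le C\ell^2$. If $|r_g|\le1/2$, then
$$|\nabla_g(\ell^2)|\le|\log(1-r_g)|\le2|r_g|,$$
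and so $|\nabla_g\log_2\ell|\le3|r_g|/\ell^2\le1$. If $|r_g|>1/2$, then $|\nabla_g\chi_k|\le1\le4r_g^2$. Lemma 5 therefore applies to $\chi_k$ with
$$y_g=3\ell^{-2}|r_g|\,1\{|\log_2\ell-k|\le2\},\qquad y'_g=4r_g^2.$$
These satisfy
$$\Big(\sum_gw_gy_g^2\Big)^{1/2}\le\frac C\ell\,1\{|\log_2\ell-k|\le2\},\qquad\sum_gw_gy'_g\le C\ell_N^2. \tag{13}$$

*Step 2: comparing gain and error.* Let $A_0\ge1$. No constant $C$ below depends on $A_0$. Let $\phi_k$ be the function of Lemma 6 for $\delta_k=A_02^{-k/2}$. Its bounds satisfy
$$K_0\le C2^{k/2}/A_0,\qquad K\le C2^{3k}/A_0.$$
Where $\chi_k>0$, we have $\delta_k\le2A_0\ell^{-1/2}$ and $\min(\delta_k,1)\ge(2\ell)^{-1/2}$. Multiply (12) by $\chi_k$, sum over $k$, and take expectations. This gives
$$P\big(|x|>z\theta_+^{1/2}+2A_0\ell^{-1/2}\big)\le\alpha-\frac1C\,\mathbb E\ell^{-1/2}+\mathcal E,$$
where, by Lemma 5 and (13),
$$\mathcal E\le\frac C{A_0}\Big(\mathbb E\big[\ell^3\hat\lambda^{1/2}(1+G^2)\big]+\mathbb E\ell^{-1/2}+\frac{\ell_N^5}{\sqrt N}\Big).$$

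Since $\ell^3\hat\lambda^{1/2}\le C\hat\lambda^{1/4}$, Lemma 4 bounds the first term in parentheses by $C\,\mathbb E\hat\lambda^{1/8}\le C\,\mathbb E\ell^{-1/2}$. The last term is at most $C\ell_N^{-1/2}\le C\,\mathbb E\ell^{-1/2}$. Hence $\mathcal E\le(C/A_0)\,\mathbb E\ell^{-1/2}$.

*Step 3: replacing $V$ by $\hat V$.* Theorem 1, the inequality $\Delta\ge0$ and Chebyshev's inequality give
$$P\Big(\hat V<V-\frac{A_0^2N}{z^2\ell_N}\Big)\le\frac{C\ell_N^2}{A_0^4N}\le\frac C{A_0}\,\mathbb E\ell^{-1/2}.$$
Outside this event, $z\theta_+^{1/2}\le z(\hat V_+/N)^{1/2}+A_0\ell^{-1/2}$. With $A=3A_0$, the interval (3) therefore misses $\bar\tau$ with probability at most
$$\alpha-\Big(\frac1C-\frac C{A_0}\Big)\mathbb E\ell^{-1/2}.$$
This is at most $\alpha$ once $A_0\ge C^2$.

Part (a) follows from $|\hat V|\le CN$. For (b), $\mathbb E\hat\lambda\to0$ implies $\ell\to\infty$ in probability. Under the conditions of (c), Theorem 1 gives $\hat V/V\to1$ in probability, and Theorem 2 gives $W\to Z$ in distribution. Together with (b), this proves (c). ∎

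## Appendix E: Proof of Proposition 1

(a) Fix the seed. The bound (7) holds for the resulting tree. Only cells meeting $\mathcal N_i$ can affect the prediction for $i$, and their total weight is at most $|\mathcal N_i|$. By Cauchy–Schwarz, the weighted sum of the absolute changes in that prediction is at most $C|\mathcal N_i|^{1/2}$. Averaging over the seed and using Jensen's inequality gives $\sum_gw_gd_{eg}(S)\le C\sqrt{n_0}$, which proves the claim.

(b) We use a polynomial expansion, as in [17]. Fix $i$ and consider the treated arm. For $j\ne i$, let
$$X_j=T_j1\{j\in S\},\qquad X'_j=X_j1\{j\in S'\}.$$
The tree's prediction is a function of $X'$ with values in $[0,1]$. The sub-forest's prediction $f(X)$ is its conditional mean given $X$, and $\hat t_i=\mathbb E[f(X)\mid T]$.

Let a bar denote standardization. Then $\mathbb E[\bar X'_j\mid X_j]$ is a multiple of $\bar X_j$, and $\mathbb E[\bar X_j\mid T_j]$ is a multiple of $\bar T_j$. The multipliers have the form
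$$\big[\sqrt\beta\,(1-p)/(1-p\sqrt\beta)\big]^{1/2},\qquad p\in\{p_j\sqrt\beta,\ p_j\},$$
so they lie in $[\epsilon,1-\epsilon]$ for some $\epsilon=\epsilon(\eta,\beta)>0$.

Expand $f=\sum_Ja_J\prod_{j\in J}\bar X_j$. Parseval's identity, applied to the tree and to the forest, gives
$$\sum_J(1-\epsilon)^{-2|J|}a_J^2\le1,\qquad\sum_{J\ne\emptyset}\epsilon^{2|J|}a_J^2\le\mathrm{Var}(\hat t_i).$$
Splitting the expansion at any degree $D\ge1$, we obtain
$$\sum_j\mathbb E\big(f-f|_{X_j=0}\big)^2\le C\sum_J|J|a_J^2\le C\big(D\epsilon^{-2D}\mathrm{Var}(\hat t_i)+1/D\big).$$
The control arm is handled in the same way. Average over $i$, let $N\to\infty$, and then let $D\to\infty$. This shows that $N^{-1}\sum_{i,j}\mathbb E\,\mathbb E_Sd_{\{i\}\{j\}}^2\to0$. By Cauchy–Schwarz, $\mathbb E\hat\lambda\to0$. ∎

## Appendix F: Proof of Proposition 2

Let $N=2n$, $p_i=1/2$ and $s_i=2T_i-1$. For $i\le n$, take $t_i=c_i=1$ and $\mu_i=1/2$. For $i>n$, take $t_i=c_i=1/2$ and
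$$\mu_i(S)=\frac14-\frac\epsilon2\cos\Big(\frac\nu{\sqrt n}\sum_{j\in S,\ j\le n}s_j\Big),$$
where $\nu>0$ and $|\epsilon|\le1/4$ are chosen below. The cosine is 1-Lipschitz, so $\hat\lambda\le N^{-1/2}+|\epsilon|\nu$.

We have $\zeta_{\{i\}}=s_i$ for $i\le n$, and $\zeta_{\{i\}}=u_Ns_i$ for $i>n$, where $u_N$ depends only on $s_1,\dots,s_n$. Let $Z_n=n^{-1/2}\sum_{j\le n}s_j$. Expanding the characteristic function of the sum over the subsample gives $u_N=u(Z_n)+o(1)$, with
$$u(y)=\tfrac12+\epsilon\exp\big(-\nu^2\beta(1-\beta)/2\big)\cos(\nu\beta y).$$
No two units influence each other's imputations, so $\hat\Gamma=0$ and $V=n(1+u_N^2)$. Also $\Delta(\bar\tau)=0$. By Theorem 1 and the central limit theorem,
$$\frac{F}{\hat V_+^{1/2}}\ \to\ \frac{Z+u(Z)Z'}{\sqrt{1+u(Z)^2}}$$
in distribution, where $Z'$ is an independent standard normal variable.

Let $\pi(y,u)=P(|y+uZ'|>z\sqrt{1+u^2})$. The limiting noncoverage is $\mathbb E\pi(Z,u(Z))$, which equals $\alpha$ at $\epsilon=0$. The derivative $\partial_u\pi$ is bounded for $u\in[1/4,3/4]$. The derivative of the noncoverage at $\epsilon=0$ is therefore a positive multiple of
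$$\mathbb E[k(Z)\cos(\nu\beta Z)],\qquad k(y)=\partial_u\pi(y,1/2).$$
The function $k$ is bounded, continuous and even, and $k(0)>0$. By uniqueness of Fourier transforms, this expectation is nonzero for some $\nu>0$. Fix that $\nu$, and take a sufficiently small $\epsilon$ of the same sign as the expectation, with $|\epsilon|\nu<\lambda_0$. The limiting noncoverage then exceeds $\alpha$, and $\hat\lambda\le\lambda_0$ for all large $N$. ∎
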